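# High-Probability Unimodality of the Likelihood for Well-Conditioned Separable Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies normal regressions with $n$ responses of size $r\times c$ and $p$ predictors, in which the correlation matrix is a Kronecker product and the variances are free. Suppose the eigenvalues of the two true factors lie between fixed positive bounds, and $n-p$ is at least $\max(r,c)$ times a constant depending only on those bounds. Then, with high probability, the likelihood has exactly one stationary point in the whole parameter space, that point is the global maximizer, and block-coordinate ascent converges to it from every starting value at an explicit rate. After a degrees-of-freedom correction, the Kullback–Leibler error is at most of order $(r^2+c^2)/(n-p)$. The residual covariance matrix may be singular, and the order $\max(r,c)$ cannot be reduced. No hidden concavity explains the result: if $\max(r,c)\ge 8$ and $n-p\ge rc$, non-global local maxima occur with positive probability. Without eigenvalue bounds, no estimator has uniformly bounded Kullback–Leibler error when $n<(r-1)(c-1)$.

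**Keywords:** coordinate ascent, Kronecker product, nonconvex optimization, separability, unimodality

## 1 Introduction

Dependence in matrix-valued data is often modeled with a Kronecker product. Imposing that structure on the covariance matrix forces the variances to factor as well, which data may contradict. Ekvall (2018) therefore develops likelihood-based methods that impose it on the correlations only.

Specifically, let $Y_1,\dots,Y_n$ be independent $r\times c$ matrices, $r,c\ge2$, with

$$
\operatorname{vec}(Y_i)\sim\mathcal N(\mathcal B^\top x_i,\Sigma),\qquad \Sigma=D(C_2\otimes C_1)D. \tag{1}
$$

Here the fixed predictors $x_i$ span $\mathbb R^p$, $D$ is diagonal with positive entries, and $C_1\in\mathbb R^{r\times r}$ and $C_2\in\mathbb R^{c\times c}$ are positive definite correlation matrices. Ekvall gives a block-coordinate ascent algorithm and shows that it increases the likelihood when $n-p\ge\max(r,c)$. In his experiments, random starts reach the same point even when $n$ is far below $rc$. He leaves uniqueness and global convergence open, and asks whether the log-likelihood is concave along suitable paths. The answers matter because his standard errors and bootstrap tests treat the output of the algorithm as the maximum likelihood estimate.

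For separable covariance, the theory rests on geodesic concavity (Wiesel, 2012) and on invariance under a group acting transitively on the model. These have led to exact existence and uniqueness thresholds (Drton et al., 2021; Derksen and Makam, 2021), and to near-optimal error bounds and convergence rates for the flip-flop algorithm (Franks et al., 2021; see also He and Cheng, 2026). Those arguments do not apply to (1). Hafner et al. (2020) study estimators of Kronecker correlation matrices in growing dimension, but not the global shape of the likelihood. For linear covariance models, Zwiernik et al. (2017) show that a region of concavity contains the maximizer with high probability. Their approach needs a nonsingular sample covariance matrix, which here means $n-p\ge rc$, and a good starting value.

The main result here is that, for well-conditioned true factors, a constant times $\max(r,c)$ residual degrees of freedom suffice for a unique stationary point and for convergence from every start, with high probability. Only the true parameter is assumed well-conditioned; the optimization is unrestricted. The question about pathwise concavity has a negative answer when $\max(r,c)\ge8$ and $n-p\ge rc$.

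## 2 Maximum likelihood estimation

### 2.1 Uniqueness and convergence

Let $m=n-p\ge1$, $q=rc$, and $s=\min(r,c)$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$, and $\circ$ is the elementwise product. With $S_n$ the sum of outer products of the vectorized least squares residuals, the profile log-likelihood for $\theta=(D,C_1,C_2)$ is

$$
\ell_n(\theta)=-\frac n2\log|\Sigma|-\frac12\operatorname{tr}(\Sigma^{-1}S_n).
$$

**Algorithm 1** (Ekvall, 2018; stated without a stopping rule). Given $\theta^{(\nu)}$, compute $\theta^{(\nu+1)}$ as follows.

1. Maximize $\ell_n$ in each diagonal entry of $D$ in turn.
2. Maximize in $C_1$, and then in $C_2$, over all positive definite matrices.
3. Rescale $C_1$ and $C_2$ to correlation matrices, adjusting $D$ so that $\Sigma$ is unchanged.

A subscript $*$ marks true values. Error is measured by

$$
\mathcal L(\Sigma)=\operatorname{tr}(\Sigma^{-1}\Sigma_*)-\log|\Sigma^{-1}\Sigma_*|-q,
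$$

which is twice a Kullback–Leibler divergence.

**Theorem 2.1.** *Suppose (1) holds and the eigenvalues of $C_{1*}$ and $C_{2*}$ lie in $[1/\kappa,\kappa]$. There is a constant $K$, depending only on $\kappa$ and bounded by a polynomial in $\kappa$, such that if $u\ge1$ and $m\ge Ku^2\max(r,c)$, then the following hold with probability at least $1-\exp\{-u\max(r,c)\}$.*

*(i) The function $\ell_n$ has exactly one stationary point $\hat\theta$. It is the global maximizer, and the Hessian there is negative definite.*

*(ii) For every starting value, Algorithm 1 is well defined and converges to $\hat\theta$. The gaps $\gamma_\nu=2\{\ell_n(\hat\theta)-\ell_n(\theta^{(\nu)})\}/n$ satisfy*

$$
\gamma_{\nu+1}\le\gamma_\nu-\frac{\min(\gamma_\nu,r,c)}{K\log^2(rc)}.
$$

*If $C_1^{(0)}=I_r$ and $C_2^{(0)}=I_c$, then $\gamma_1\le Krc$.*

*(iii) The estimates satisfy*

$$
\mathcal L(n\hat\Sigma/m)+c\|\hat C_1-C_{1*}\|_F^2+r\|\hat C_2-C_{2*}\|_F^2\le Ku^2\,\frac{r^2+c^2}{m}.
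$$

No assumption is made on $D_*$ or on the ratio $r/c$. By (ii), for fixed $\kappa$, the algorithm started at identity correlations reaches $\gamma_\nu\le\varepsilon$ within $O[\log^2(rc)\{\max(r,c)+\log(1/\varepsilon)\}]$ iterations. The bound in (iii) has the order of the number of covariance parameters divided by $m$.

### 2.2 Sufficient conditions on the residuals

Parts (i) and (ii) follow from a deterministic result. Write

$$
S=m^{-1}D_*^{-1}S_nD_*^{-1}=m^{-1}\sum_{i=1}^m\operatorname{vec}(U_i)\operatorname{vec}(U_i)^\top .
$$

Under (1), the $\operatorname{vec}(U_i)$ can be taken independent $\mathcal N(0,\Omega)$, where $\Omega=C_{2*}\otimes C_{1*}$.

The letters $t,h,z$ denote $r\times c$ arrays, identified with their vectorizations, and $T,H,Z$ denote the corresponding $q\times q$ diagonal matrices. A vector of ones is written $\mathbf 1$, and $1/t$ is taken elementwise. For $t>0$ and positive definite $A\in\mathbb R^{r\times r}$ and $B\in\mathbb R^{c\times c}$, put $M=(B\otimes A)\circ S$ and

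$$
f(t,A,B)=t^\top Mt-2\sum_{j,k}\log t_{jk}-c\log|A|-r\log|B|.
$$

Then $\ell_n=-nf/2$ plus a constant when $T=(m/n)^{1/2}D_*D^{-1}$, $A=C_1^{-1}$, and $B=C_2^{-1}$.

For positive diagonal $\alpha$ and $\beta$, the rescaling

$$
(T,A,B)\mapsto\big((\beta\otimes\alpha)T,\ \alpha^{-1}A\alpha^{-1},\ \beta^{-1}B\beta^{-1}\big)
$$

preserves $f$ and commutes with every block update. Its equivalence classes correspond one-to-one to parameters $\theta$.

Fix positive definite $P\in\mathbb R^{r\times r}$ and $Q\in\mathbb R^{c\times c}$, and let $E=S-Q\otimes P$. Call $(t,A,B)$ *standard* if

$$
(A\circ P)\mathbf 1=\mathbf 1,\qquad (B\circ Q)\mathbf 1=\mathbf 1. \tag{2}
$$

Each class has exactly one standard member, which depends smoothly on $\theta$. Indeed, for $w>0$, the matrix $\operatorname{diag}(w)A\operatorname{diag}(w)$ satisfies the first constraint exactly when $w$ is stationary for $w^\top(A\circ P)w-2\sum_j\log w_j$, a coercive function with positive definite Hessian. This is the scaling of Marshall and Olkin (1968).

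The standard points form a convex set. At such a point, with $h=t-\mathbf 1$,

$$
h^\top(Mt-1/t)=h^\top Mh+\sum_{j,k}h_{jk}^2/t_{jk}+\operatorname{tr}\{H(B\otimes A)E\}. \tag{3}
$$

The left side vanishes at stationary points. If $E=0$, it follows that $h=0$, and then that $A=P^{-1}$ and $B=Q^{-1}$. When $m<q$, however, $\|E\|$ is not small. The following conditions take the place of a bound on $\|E\|$. In them, $X_1$ is $r\times r$ and $X_2$ is $c\times c$.

**(C1)** For all symmetric $X_1$ and $X_2$, $\|(X_2\otimes\mathbf 1\mathbf 1^\top)\circ E\|\le\delta\|X_2\|$ and $\|(\mathbf 1\mathbf 1^\top\otimes X_1)\circ E\|\le\delta\|X_1\|$.

**(C2)** For all unit vectors $x\in\mathbb R^r$ and $y\in\mathbb R^c$, $|(y\otimes x)^\top E(y\otimes x)|\le\delta$.

**(C3)** For all $X_1$ and $X_2$, $\operatorname{tr}\{(Q^{-1}\otimes X_1)E\}=\operatorname{tr}\{(X_2\otimes P^{-1})E\}=0$.

**(C4)** The Euclidean norm $\eta$ of the diagonal of $(Q\otimes P)^{-1}E$ is at most $\delta\sqrt s$.

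Condition (C3) says that $Q\otimes P$ solves the separable covariance likelihood equations for $S$. Condition (C2) plays a role similar to the expansion property in Franks et al. (2021). Condition (C1) is a masked covariance bound in the sense of Levina and Vershynin (2012), but it must hold for all these masks at once.

**Proposition 2.2.** *For every $\kappa\ge1$ there are $\delta>0$ and $K$, with $1/\delta$ and $K$ bounded by polynomials in $\kappa$, such that the following holds. If $P$ and $Q$ have eigenvalues in $[1/\kappa,\kappa]$ and (C1)–(C4) hold, then so do (i) and (ii) of Theorem 2.1. Moreover, the standard representative $(\mathbf 1+h,A,B)$ of $\hat\theta$ satisfies*

$$
\|h\|^2+\sum_{j,k}\frac{h_{jk}^2}{1+h_{jk}}+c\|A-P^{-1}\|_F^2+r\|B-Q^{-1}\|_F^2\le K\eta^2. \tag{4}
$$

The main difficulty is to exclude stationary points at which $A$ and $B$ are both nearly of low rank. There, the free variances can exploit the null space of $S$, and $M$ need not resemble its expectation. Lemma A.2 excludes such points using the likelihood equations themselves.

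### 2.3 Limits of the guarantees

The first result shows that high probability cannot be replaced by probability one, however large the sample.

**Proposition 2.3.** *If $\max(r,c)\ge8$ and $m\ge rc$, then, under any true parameter, $\ell_n$ has with positive probability a strict local maximum that is not global.*

For such data, $\ell_n$ is not concave along any continuous path from that local maximum to a better point. Thus no choice of paths makes the log-likelihood pathwise concave.

The next result, applied with $r\ge c$ and $r\to\infty$, shows that the sample size in Theorem 2.1 has the right order.

**Proposition 2.4.** *If $C_{1*}=I_r$ and $m\le r/4$, then $\ell_n$ is unbounded above with probability at least $1-c\exp\{-(r-1)/8\}$.*

For separable covariance, the error bounds of Franks et al. (2021) need no conditioning assumption. Here, despite the similar parameter count, some such assumption is needed for (iii).

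**Proposition 2.5.** *Suppose $n<(r-1)(c-1)$. For every positive definite estimator $\tilde\Sigma$ and every $L<\infty$, even if $\mathcal B=0$ is known,*

$$
\sup_{\theta_*}\ \Pr\nolimits_{\theta_*}\{\mathcal L(\tilde\Sigma)>L\}=1,
$$

*where the supremum is over all parameters in (1).*

## 3 Final remarks

The constant in Theorem 2.1 has not been optimized. The theorem identifies the order of the required sample size, but it gives no numerical guarantee for a data set as small as that of Ekvall (2018), where $n=21$ and $r=16$.

Proposition 2.5 concerns estimation error only. It remains open whether (i) and (ii) hold at sample sizes of order $\max(r,c)$ uniformly over ill-conditioned factors. Proposition 2.3 concerns local maxima, and is compatible with almost sure uniqueness of the global maximizer.

Proposition 2.2 uses no distributional assumption, so extending (i) and (ii) to other distributions only requires checking (C1)–(C4). Tensor-valued responses would require more, since the proof of Lemma A.2 uses that there are two factors.

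## Appendix A Proofs for fixed data

Write $a\lesssim b$ if $a\le K_0b$, where $K_0$ depends only on $\kappa$ and is bounded by a polynomial in $\kappa$. Write $a\asymp b$ if also $b\lesssim a$. This appendix assumes the hypotheses of Proposition 2.2. The implied constants do not depend on $\delta$, which is taken small relative to finitely many of them.

For a matrix $N$, let $\operatorname{diag}(N)$ be its diagonal part and $N_+$ its strictly upper triangular part. By the Schur product theorem, if $N\succeq0$ and $aI\preceq\Gamma\preceq bI$, then

$$
a\operatorname{diag}(N)\preceq\Gamma\circ N\preceq b\operatorname{diag}(N). \tag{5}
$$

For any $q\times q$ matrix $N$,

$$
\|N_+\|\le\lceil\log_2q\rceil\,\|N\|. \tag{6}
$$

Indeed, repeated halving of the index set splits $N_+$ into $\lceil\log_2q\rceil$ matrices, each made of submatrices of $N$ with disjoint rows and columns (Kwapień and Pełczyński, 1970).

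For diagonal $H,H'$, symmetric $X_2$, and matrices $R,R'$ of equal size with $r$ rows,

$$
|\operatorname{tr}\{H(X_2\otimes RR'^\top)H'E\}|\le\delta\|X_2\|\,\|H(I\otimes R)\|_F\,\|H'(I\otimes R')\|_F. \tag{7}
$$

When $R$ and $R'$ have one column, this is (C1) applied to the vectors $H(\mathbf 1\otimes R)$ and $H'(\mathbf 1\otimes R')$. The general case follows by summing over columns and using Cauchy–Schwarz. The version with the Kronecker factors exchanged is also cited as (7).

By (5) and (7), if $A$ and $B$ have unit diagonals and $\tau=\delta\min(\|A\|,\|B\|)$, then

$$
(\kappa^{-2}-\tau)I\preceq M\preceq(\kappa^2+\tau)I. \tag{8}
$$

By (C2), for symmetric $X_1$ and $X_2$,

$$
|\operatorname{tr}\{(X_2\otimes X_1)E\}|\le\delta\|X_1\|_1\|X_2\|_1. \tag{9}
$$

Also by (C2), the principal submatrix of $S$ belonging to any single row or column of the responses has eigenvalues in $[\kappa^{-2}/2,2\kappa^2]$.

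Let $W_i=t\circ U_i$ and define

$$
V_1=\frac1{mc}\sum_iW_iBW_i^\top,\qquad V_2=\frac1{mr}\sum_iW_i^\top AW_i,
$$

$$
G_1=A^{1/2}V_1A^{1/2},\qquad G_2=B^{1/2}V_2B^{1/2}.
$$

The preceding observation shows that $V_1$ and $V_2$ are positive definite and that $M$ has positive diagonal. Hence every block problem has a unique stationary point, which is its minimizer and is continuous in the other blocks. The matrix updates are $A=V_1^{-1}$ and $B=V_2^{-1}$.

Consider an iteration that starts at $(t^0,A,B)$ and decreases $f$ by $\zeta$. Its *intermediate point* is the point $\omega=(t,A,B)$ reached after step 1. Put $g=\zeta^{1/2}\log q$, and call the iteration *short* if $g\le\delta\sqrt s$.

**Lemma A.1.** *At the intermediate point of a short iteration, $Mt-1/t=M_+(t-t^0)$ and*

$$
\sum_{j,k}A_{jj}B_{kk}(t_{jk}-t^0_{jk})^2+c\|G_1-I\|_F^2+r\|G_2-I\|_F^2\lesssim\zeta.
$$

*In particular, $\|G_1-I\|$ and $\|G_2-I\|$ are at most $1/20$.*

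*Proof.* The update of coordinate $a$ solves

$$
\sum_{b\le a}M_{ab}t_b+\sum_{b>a}M_{ab}t_b^0=1/t_a,
$$

which gives the identity. The second derivative in this coordinate is at least $2M_{aa}$, so the update decreases $f$ by at least $M_{aa}(t_a-t_a^0)^2$. This bounds the first sum.

Updating $A$ to $A^+=A^{1/2}G_1^{-1}A^{1/2}$ decreases $f$ by $c(\operatorname{tr}G_1-\log|G_1|-r)\le\zeta$. Since $\zeta/c\le\delta^2$, it follows that $c\|G_1-I\|_F^2\lesssim\zeta$. Likewise $r\|G_2^+-I\|_F^2\lesssim\zeta$, where $G_2^+$ is $G_2$ evaluated at $(t,A^+,B)$.

Since $A\preceq2A^+$, we have $\|G_2\|\le4$. With $\tilde W_i=A^{1/2}W_iB^{1/2}$ and any symmetric $X$, Cauchy–Schwarz gives

$$
r\operatorname{tr}\{X(G_2^+-G_2)\}=\frac1m\sum_i\big\langle(G_1^{-1}-I)\tilde W_i,\tilde W_iX\big\rangle\le(rc\|G_1\|\|G_2\|)^{1/2}\|G_1^{-1}-I\|_F\|X\|_F.
$$

Thus $r\|G_2^+-G_2\|_F^2\lesssim\zeta$. ∎

**Lemma A.2.** *Let $\bar A$ and $\bar B$ be $A$ and $B$ rescaled to have unit diagonals. For a short iteration, $\|\bar A\|+\|\bar B\|\lesssim1$.*

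*Proof.* Rescale so that $A=\bar A$ and $B=\bar B$. The conclusions of Lemma A.1 are used symmetrically in rows and columns, so it suffices to bound $\|A\|$.

The following fact is used twice. If $N\succeq\kappa^{-2}I$ and $N'$ is symmetric, then $N'$ has at most $2\kappa^2\|N'-N\|_1$ eigenvalues below $\kappa^{-2}/2$. To see this, take the trace of $N-N'$ against the corresponding spectral projection.

*Step 1: $B$ has at least $\mu c$ eigenvalues no smaller than $\mu$, for some $\mu\gtrsim1$.*

Let $a_j=c^{-1}\sum_kt_{jk}^2$ and $b_k=r^{-1}\sum_jt_{jk}^2$, and let $\mathsf a$ and $\mathsf b$ be the diagonal matrices with these entries. Replacing $S$ by $Q\otimes P$ turns $V_1$ into

$$
V_1^0=c^{-1}P\circ\{t(B\circ Q)t^\top\},
$$

where $t$ is read as a matrix. Two applications of (5) give $\kappa^{-2}\mathsf a\preceq V_1^0\preceq\kappa^2\mathsf a$. For diagonal $w$, apply (7) with $H=H'=T(I\otimes w)$ and $R=R'=B^{1/2}$ to get

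$$
\|w(V_1-V_1^0)w\|_1\le\delta\sum_jw_{jj}^2a_j.
$$

Take $w=e_je_j^\top$ and use $0.95A^{-1}\preceq V_1\preceq1.05A^{-1}$. Together with the same argument for columns, this gives

$$
1\le(A^{-1})_{jj}\lesssim a_j,\qquad 1\le(B^{-1})_{kk}\lesssim b_k. \tag{10}
$$

Taking $w=\mathsf a^{-1/2}$ and using the fact above shows that at least $7r/8$ eigenvalues of $\mathsf a^{1/2}A\mathsf a^{1/2}$ are at most $3\kappa^2$. Set the other eigenvalues to zero and undo the scaling. The resulting matrix $A'$ satisfies

$$
0\preceq A'\preceq A,\qquad A'\preceq3\kappa^2\mathsf a^{-1},\qquad \operatorname{tr}(A'A^{-1})\ge7r/8.
$$

Construct $B'$ in the same way.

The bilinear form $\phi(X_1,X_2)=q^{-1}\operatorname{tr}\{T(X_2\otimes X_1)TS\}$ is nonnegative on positive semidefinite pairs. It satisfies $\phi(X_1,B)=\operatorname{tr}(X_1V_1)/r$ and $\phi(A,X_2)=\operatorname{tr}(X_2V_2)/c$. Expanding $\phi(A-A',B-B')\ge0$ gives

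$$
\phi(A',B')\ge\phi(A',B)+\phi(A,B')-\phi(A,B)\ge2(0.95)(7/8)-1.05>1/2.
$$

On the other hand, $\phi(A',B')\le9\kappa^4\phi(\mathsf a^{-1},\mathsf b^{-1})$. For $\tau>0$, let $J=\{k:b_k\le\tau\}$. Summing separately over $k\notin J$ and $k\in J$ yields

$$
1\lesssim\frac1q\sum_{j,k}\frac{t_{jk}^2}{a_jb_k}\le\frac1\tau+\frac{|J|}{c\min_ja_j}.
$$

For a large enough $\tau\lesssim1$, (10) now gives $|J|\gtrsim c$. By (10) again, the principal submatrix of $B^{-1}$ on $J$ has trace $\lesssim|J|$, so at least half of its eigenvalues are $\lesssim1$. Cauchy interlacing completes the step.

*Step 2: few entries in any row of $t$ are small.*

Fix $j$, let $\Pi$ be the coordinate projection onto row $j$, and put $z=\Pi(1/t)$. By (5), $\|\Pi M\Pi\|\le2\kappa^2$. Cauchy–Schwarz gives

$$
z^\top Mt=\frac1m\sum_ie_j^\top AW_iB(z\circ U_i)^\top e_j\le(c\,e_j^\top AV_1Ae_j)^{1/2}(z^\top Mz)^{1/2}\lesssim\sqrt c\,\|z\|.
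$$

By (8) and $\|A\|\ge1$,

$$
\|\Pi M\|\le\|\Pi M\Pi\|^{1/2}\|M\|^{1/2}\lesssim\|A\|^{1/2}.
$$

Lemma A.1 and (6) therefore give

$$
\|z\|^2=z^\top Mt-z^\top(\Pi M)_+(t-t^0)\lesssim(\sqrt c+g\|A\|^{1/2})\|z\|.
$$

Consequently,

$$
\lambda:=\max_j\frac1c\sum_kt_{jk}^{-2}\lesssim1+\delta^2\|A\|.
$$

*Step 3: the bound on $\|A\|$.*

Fix a unit vector $x\in\mathbb R^r$, and let $\sigma$ be diagonal with entries $\sigma_k=(\sum_jx_j^2t_{jk}^2)^{1/2}$. Jensen's inequality gives $\sum_k\sigma_k^{-2}\le\lambda c$. Hence at most $\mu c/4$ indices have $\sigma_k^2<\mu/(4\lambda)$.

The matrix $L=T(\sigma^{-1}\otimes x)$ has $c$ orthonormal columns, and $\|L^\top EL\|_1\le\delta c$ by (7). Hence at most $2\kappa^2\delta c\le\mu c/4$ eigenvalues of $L^\top SL$ are below $\kappa^{-2}/2$.

Within the span of the eigenvectors from Step 1, consider the vectors $y$ that vanish at the exceptional indices and for which $\sigma y$ is orthogonal to the exceptional eigenvectors of $L^\top SL$. They form a subspace of dimension at least $\mu c/2$. On it,

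$$
y^\top\sigma L^\top SL\sigma y\ge\frac{\mu\|y\|^2}{8\kappa^2\lambda}.
$$

Since $B$ dominates $\mu$ times the projection onto this subspace,

$$
x^\top V_1x=c^{-1}\operatorname{tr}(B\sigma L^\top SL\sigma)\ge\frac{\mu^3}{16\kappa^2\lambda}.
$$

Thus $\|A\|\le1.05\|V_1^{-1}\|\lesssim\lambda\lesssim1+\delta^2\|A\|$. For small $\delta$, the last term can be absorbed. ∎

Define $\omega_0=(\mathbf 1,P^{-1},Q^{-1})$, which is standard, and the weighted norm

$$
\|(z,X_1,X_2)\|_w^2=\|z\|^2+c\|X_1\|_F^2+r\|X_2\|_F^2.
$$

Let $\mathcal R$ be the convex set of standard points with $\|\omega-\omega_0\|_w<\sqrt{\delta s}$. On $\mathcal R$, the eigenvalues of $A$ and $B$ are $\asymp1$.

**Lemma A.3.** *If a short iteration starts at a standard point, then its intermediate point $\omega=(\mathbf 1+h,A,B)$ belongs to $\mathcal R$, and*

$$
\|\omega-\omega_0\|_w^2+\sum_{j,k}h_{jk}^2/t_{jk}\lesssim(\eta+g)^2,\qquad\|Mt-1/t\|\lesssim g.
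$$

*Proof.* The point $\omega$ is standard because (2) does not involve $t$. Let $\alpha=\operatorname{diag}(A)^{1/2}$, $\beta=\operatorname{diag}(B)^{1/2}$, and $\bar H=H(\beta\otimes\alpha)$. Define

$$
F_1=(P^{1/2}AP^{1/2})^{1/2},\qquad F_2=(Q^{1/2}BQ^{1/2})^{1/2}.
$$

By (2), $\|F_1\|_F^2=\operatorname{tr}(AP)=r$ and $\|F_2\|_F^2=\operatorname{tr}(BQ)=c$. The proof bounds each of the following quantities in terms of the other:

$$
\epsilon=\Big(h^\top Mh+\sum_{j,k}h_{jk}^2/t_{jk}\Big)^{1/2},\qquad\Delta=\sqrt c\,\|F_1-I\|_F+\sqrt r\,\|F_2-I\|_F.
$$

By Lemma A.2 and (8), the eigenvalues of $(\bar B\otimes\bar A)\circ S$ are $\asymp1$. With Lemma A.1 and (6), this gives

$$
\|\bar H\|_F\lesssim\epsilon,\qquad\|(\beta\otimes\alpha)^{-1}(Mt-1/t)\|\lesssim g. \tag{11}
$$

*Bound on $\epsilon$.* Put $R=P^{-1/2}F_1$, $R_0=P^{-1/2}$, and $\alpha_0=\operatorname{diag}(P^{-1})^{1/2}$. Then $A=RR^\top$, and

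$$
N_1:=\alpha^{-1}A-\alpha_0^{-1}P^{-1}=\alpha^{-1}R(R-R_0)^\top+(\alpha^{-1}R-\alpha_0^{-1}R_0)R_0^\top .
$$

Here $\|\alpha^{-1}R\|^2=\|\bar A\|\lesssim1$. The matrices $\alpha^{-1}R$ and $\alpha_0^{-1}R_0$ are $R$ and $R_0$ with rows normalized to unit length. Applying

$$
\left\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\right\|\le\frac{2\|x-y\|}{\|y\|}
$$

to each row gives $\|N_1\|_F\lesssim\|F_1-I\|_F$. Define $\beta_0$ and $N_2$ analogously. Then

$$
H(B\otimes A)=\bar H(\bar B\otimes N_1)(\beta\otimes I)+\bar H(I\otimes\alpha_0^{-1})(N_2\otimes P^{-1})+\bar H(\beta_0\otimes\alpha_0)^{-1}(Q\otimes P)^{-1}.
$$

Take traces against $E$. Apply (7) to the first two terms, noting that $\|\beta\|_F^2\le\kappa c$, and use the definition of $\eta$ for the third. The result is

$$
|\operatorname{tr}\{H(B\otimes A)E\}|\lesssim\|\bar H\|_F(\delta\Delta+\eta).
$$

Now (3) and (11) imply

$$
\epsilon\lesssim g+\eta+\delta\Delta. \tag{12}
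$$

*Bound on $\Delta$.* Concatenate the matrices $(mc)^{-1/2}R^\top W_iB^{1/2}$ into an $r\times mc$ matrix. Its squared singular values are the eigenvalues of $G_1$. Replacing each $W_i$ by $U_i$ changes this matrix by at most $\epsilon/\sqrt c$ in Frobenius norm. After the replacement, its singular values are those of $F_1\Gamma^{1/2}$, where

$$
\Gamma=\frac1{mc}\sum_iP^{-1/2}U_iBU_i^\top P^{-1/2}.
$$

The vector of singular values is $1$-Lipschitz in Frobenius norm, by Mirsky's inequality. Lemma A.1 and the polar decomposition therefore give an orthogonal $O$ with

$$
\sqrt c\,\|F_1\Gamma^{1/2}-O\|_F\lesssim\epsilon+g.
$$

By $\operatorname{tr}(BQ)=c$ and (C3),

$$
x^\top(\Gamma-I)x=c^{-1}\operatorname{tr}\big[\{(B-Q^{-1})\otimes P^{-1/2}xx^\top P^{-1/2}\}E\big].
$$

Moreover, $\|B-Q^{-1}\|_1\le\kappa\|F_2^2-I\|_1\le2\kappa\sqrt c\,\|F_2-I\|_F$. Thus (9) gives

$$
\|\Gamma-I\|\lesssim\delta\|F_2-I\|_F/\sqrt c\le2\delta.
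$$

The identity is the orthogonal matrix nearest to the positive definite matrix $F_1$. Hence

$$
\sqrt c\,\|F_1-I\|_F\le\sqrt c\,\|(F_1\Gamma^{1/2}-O)\Gamma^{-1/2}+O(\Gamma^{-1/2}-I)\|_F\lesssim\epsilon+g+\delta\Delta.
$$

The same argument applies to $F_2$, so $\Delta\lesssim\epsilon+g$.

Combining this with (12) gives $\epsilon+\Delta\lesssim\eta+g\le2\delta\sqrt s$. In particular, $F_1$ and $F_2$ are within $1/2$ of the identity, so the diagonal entries of $\alpha$ and $\beta$ are $\asymp1$. The stated bounds follow from (11), and they place $\omega$ in $\mathcal R$ when $\delta$ is small. ∎

**Lemma A.4.** *On $\mathcal R$, the function $f$ is strongly convex for $\|\cdot\|_w$, with modulus $\gtrsim1$. It has a minimizer $\hat\omega$ over $\mathcal R$, and $f(\omega_0)-f(\hat\omega)\lesssim\eta^2$.*

*Proof.* A direction $v=(z,X_1,X_2)$ within the standard set has $(X_1\circ P)\mathbf 1=0$ and $(X_2\circ Q)\mathbf 1=0$. The second derivative of $f$ in this direction is

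$$
\begin{aligned}
&2z^\top Mz+2\sum_{j,k}z_{jk}^2/t_{jk}^2+c\|A^{-1/2}X_1A^{-1/2}\|_F^2+r\|B^{-1/2}X_2B^{-1/2}\|_F^2\\
&\quad+4\operatorname{tr}\{Z(B\otimes X_1+X_2\otimes A)TS\}+2\operatorname{tr}\{T(X_2\otimes X_1)TS\}.
\end{aligned} \tag{13}
$$

The first line is $\gtrsim\|v\|_w^2$, by (8) after rescaling. In the second line, write $S=Q\otimes P+E$.

For the part containing $Q\otimes P$, the constraints on $X_1$ and $X_2$ allow every $T$ to be replaced by $H=T-I$. Its absolute value is thus

$$
\lesssim\|z\|\|h\|(\|X_1\|_F+\|X_2\|_F)+\|h\|^2\|X_1\|_F\|X_2\|_F\lesssim\sqrt\delta\,\|v\|_w^2.
$$

For the part containing $E$, note that the rows of $t$ have norm at most $2\sqrt c$ and its columns have norm at most $2\sqrt r$. Hence

$$
\|T(I\otimes X_1)\|_F\le2\sqrt c\,\|X_1\|_F,\qquad\|T(X_2\otimes I)\|_F\le2\sqrt r\,\|X_2\|_F,
$$

and (7) bounds the first trace by a constant times $\delta\|v\|_w^2$. For the second trace, write

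$$
T(X_2\otimes X_1)T=X_2\otimes X_1+H(X_2\otimes X_1)+T(X_2\otimes X_1)H.
$$

By (9) and (7), each term contributes $\lesssim\delta\sqrt{rc}\,\|X_1\|_F\|X_2\|_F\le\delta\|v\|_w^2$. This proves strong convexity.

At $\omega_0$, the derivatives in $A$ and $B$ vanish by (C3), and the gradient in $t$ has norm $2\eta$. So, for some $K_0\lesssim1$ and all $\omega\in\mathcal R$,

$$
f(\omega)-f(\omega_0)\ge-2\eta\|\omega-\omega_0\|_w+\|\omega-\omega_0\|_w^2/K_0.
$$

By (C4), this is positive when $\|\omega-\omega_0\|_w\ge\sqrt{\delta s}/2$. Also, $f\to\infty$ in $\mathcal R$ as an entry of $t$ tends to zero. Thus $\{\omega\in\mathcal R:f(\omega)\le f(\omega_0)\}$ is compact, and the remaining claims follow. ∎

*Proof of Proposition 2.2.* Identify the parameter space with the standard set, let $\mathcal T$ be the continuous map defined by one iteration, and put $\gamma=f-f(\hat\omega)$.

The point $\hat\omega$ is stationary and has positive definite Hessian. Any stationary point is fixed by every block update, so it starts a short iteration with $g=0$. By Lemma A.3 it lies in $\mathcal R$ and satisfies (4). By Lemma A.4 it equals $\hat\omega$.

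Next, consider a short iteration from $\omega^0$, with intermediate point $\omega$. By Lemmas A.1 and A.3, the squared dual norm of the gradient at $\omega$ is at most

$$
4\|Mt-1/t\|^2+c\|V_1-A^{-1}\|_F^2+r\|V_2-B^{-1}\|_F^2\lesssim g^2.
$$

Strong convexity gives $\|\omega-\hat\omega\|_w\lesssim g$ and $\gamma(\omega)\lesssim g^2$. Hence $\gamma(\omega^0)\le\gamma(\omega)+\zeta\lesssim\zeta\log^2q$. An iteration that is not short has $\zeta>\delta^2s/\log^2q$. In either case, for a suitable $K$,

$$
\gamma(\mathcal T\omega^0)\le\gamma(\omega^0)-\frac{\min\{\gamma(\omega^0),s\}}{K\log^2q}.
$$

It remains to show that $\hat\omega$ is a global minimizer and attracts every start. Let

$$
\mathcal O=\{\omega:\gamma(\mathcal T^\nu\omega)\ge0\text{ for all }\nu\ge0\}.
$$

This set is closed and contains $\hat\omega$. From a start in $\mathcal O$, the decreases tend to zero, so the intermediate points converge to $\hat\omega$. By continuity of the remaining updates, so do the iterates.

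For small $\tau>0$, strong convexity and continuity show that $\mathcal T$ maps the open set $\mathcal U=\{\omega\in\mathcal R:\gamma(\omega)<\tau\}$ into $\mathcal R$, and hence into $\mathcal U$. Since $\gamma\ge0$ on $\mathcal U$ and $f$ never increases,

$$
\mathcal O=\bigcup_{\nu\ge0}\mathcal T^{-\nu}(\mathcal U).
$$

Thus $\mathcal O$ is also open. The standard set is connected, so it equals $\mathcal O$.

Finally, if $A$ and $B$ are identity matrices, step 1 gives $f=q+\sum_a\log S_{aa}$. Since $f(\omega_0)=q+\log|Q\otimes P|$, Lemma A.4 gives $\gamma_1\lesssim q$. ∎

## Appendix B Proofs for normal data

Conditions (C1)–(C4) and part (iii) are symmetric in rows and columns, so assume $r\ge c$. Put $\rho=(ur/m)^{1/2}$. By the choice of $K$, the quantity $\rho\sqrt u$ is as small as needed.

Three standard tools are used.

- The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives, for fixed $X$ and with probability at least $1-2e^{-x}$,
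$$
|\operatorname{tr}\{X(S-\Omega)\}|\lesssim\|X\|_F\sqrt{x/m}+\|X\|x/m. \tag{14}
$$
- Suppose a multilinear form has at most four arguments, which range over unit balls of normed spaces of total dimension $N$. A product of $1/8$-nets can be chosen with at most $17^N$ points, and the maximum absolute value over it is at least half the supremum.
- If $O$ is uniform on $SO(r)$ and $\varphi$ is $b$-Lipschitz in Frobenius norm, then $\varphi(O)-\mathbb E\varphi(O)$ has sub-Gaussian norm at most an absolute constant times $b/\sqrt r$ (Vershynin, 2018, Theorem 5.2.7).

For $v=(v_1,\dots,v_c)$ with $v_k\in\mathbb R^r$, let $L_v$ have columns $e_k\otimes v_k$. For symmetric $N$ and $X_2$,

$$
v^\top\{(X_2\otimes\mathbf 1\mathbf 1^\top)\circ N\}v=\operatorname{tr}(X_2L_v^\top NL_v),\qquad\|L_v^\top NL_v\|_1\le\|N\|\|v\|^2. \tag{15}
$$

**Lemma B.1.** *With probability at least $1-e^{-2ur}$, it holds for all $v$ that $\|L_v^\top(S-\Omega)L_v\|_1\lesssim\sqrt\rho\,\|v\|^2$, and the same holds with rows and columns exchanged.*

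*Proof.* Fix $J\subseteq\{1,\dots,c\}$ of size $l$ and an integer $1\le a\le l$. Let $L$ and $L'$ have columns $e_k\otimes v_k$ and $e_k\otimes v_k'$, $k\in J$, each of norm at most one. Let $X$ be symmetric with $\|X\|\le1$ and $\|X\|_F\le\sqrt a$.

The arguments $X,L,L'$ range over unit balls of total dimension at most $3rl$. Apply (14) on a net, with $x$ a large constant times $url$, and take a union bound over $a$, $J$, and $l$. With probability at least $1-e^{-2ur}/2$, simultaneously for all these choices,

$$
|\operatorname{tr}\{XL^\top(S-\Omega)L'\}|\lesssim\rho\sqrt{al}+\rho^2l. \tag{16}
$$

In particular, $\|L^\top(S-\Omega)L\|_1\lesssim\rho l$. The same count applies with rows and columns exchanged.

For general $v$, discard zero columns and group the others into

$$
J_b=\{k:2^{-b-1}<\|v_k\|\le2^{-b}\},\qquad b\in\mathbb Z.
$$

Let $l_b=|J_b|$ and $\pi_b=4^{-b}l_b$, so that $\sum_b\pi_b\le4\|v\|^2$. Let $L_b$ have columns $e_k\otimes2^bv_k$, $k\in J_b$, and put $N_b=S^{1/2}L_b$.

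Let $\Pi_b$ be the spectral projection of $N_b^\top N_b$ for eigenvalues above $4\kappa^2$. If its rank is $a$, then (16) with $X=\Pi_b$ gives, for some $K_0\lesssim1$,

$$
4\kappa^2a\le\|N_b\Pi_b\|_F^2\le\kappa^2a+K_0(\rho\sqrt{al_b}+\rho^2l_b).
$$

Therefore $\|N_b\Pi_b\|_F^2\lesssim\rho^2l_b$. The remainder $N_b'=N_b(I-\Pi_b)$ has norm at most $2\kappa$.

Up to the order of columns, $S^{1/2}L_v$ is the concatenation of the matrices $2^{-b}N_b$. Replacing each $N_b$ by $N_b'$ changes it by $\lesssim\rho\|v\|$ in Frobenius norm. Its Gram matrix thus changes by $\lesssim\rho\|v\|^2$ in nuclear norm.

It remains to bound the matrix with blocks $2^{-b-b'}\Xi_{bb'}$, where

$$
\Xi_{bb'}=N_b'^\top N_{b'}'-L_b^\top\Omega L_{b'}.
$$

Since $\|\Xi_{bb'}\|\lesssim1$, we have $\|\Xi_{bb'}\|_1\lesssim l_b$. Applying (16) to $J_b\cup J_{b'}$ and using the truncation bound also gives $\|\Xi_{bb'}\|_1\lesssim\rho(l_b+l_{b'})$. Hence, for $b'=b+i$ with $i\ge0$,

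$$
2^{-b-b'}\|\Xi_{bb'}\|_1\lesssim\min(2^{-i},\rho2^i)(\pi_b+\pi_{b+i}).
$$

Sum over $b$ and $i$, using symmetry of the matrix and $\sum_{i\ge0}\min(2^{-i},\rho2^i)\lesssim\sqrt\rho$. ∎

*Proof of Theorem 2.1.* The proof constructs $P$ and $Q$, verifies (C1)–(C4), and then bounds the error.

*Construction of $P$ and $Q$.* Let $\tilde U_i=C_{1*}^{-1/2}U_iC_{2*}^{-1/2}$ and $\tilde S=\Omega^{-1/2}S\Omega^{-1/2}$. Define

$$
\Phi(X)=\frac1{mc}\sum_i\tilde U_iX\tilde U_i^\top,\qquad\Psi(X)=\frac1{mr}\sum_i\tilde U_i^\top X\tilde U_i.
$$

By (14) for $\tilde S$ and the net bound, the following event $\mathcal E$ has probability at least $1-e^{-2ur}$: for all unit vectors $x,x',y,y'$,

$$
|(y\otimes x)^\top(\tilde S-I)(y'\otimes x')|\lesssim\rho,\qquad\|\Phi(I)-I\|+\|\Psi(I)-I\|\lesssim\rho/\sqrt c. \tag{17}
$$

On $\mathcal E$, for symmetric $X$ of the appropriate size,

$$
\|\Phi(X)-c^{-1}\operatorname{tr}(X)I\|\lesssim\rho\|X\|,\qquad\|\Psi(X)-r^{-1}\operatorname{tr}(X)I\|\lesssim\rho\|X\|.
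$$

On the set $\{X:0\preceq X\preceq2I,\ \operatorname{tr}X=c\}$, consider the map that sends $X$ to $[\Psi\{\Phi(X)^{-1}\}]^{-1}$, rescaled to have trace $c$. Its values are at distance $\lesssim\rho$ from $I$. Differences of arguments are traceless, so its Lipschitz constant in spectral norm is also $\lesssim\rho$. It therefore has a unique fixed point $\tilde B$.

Put $\tilde A=\Phi(\tilde B)^{-1}$. The identity

$$
r\operatorname{tr}\{\tilde B\Psi(\tilde A)\}=c\operatorname{tr}\{\tilde A\Phi(\tilde B)\}=rc
$$

shows that the rescaling factor is one, so $\tilde B=\Psi(\tilde A)^{-1}$. The two equations give

$$
\|\tilde A-I\|\lesssim\rho/\sqrt c+\rho\|\tilde B-I\|,\qquad\|\tilde B-I\|\lesssim\rho/\sqrt c+\|\tilde A-I\|.
$$

Consequently, $P=C_{1*}^{1/2}\tilde A^{-1}C_{1*}^{1/2}$ and $Q=C_{2*}^{1/2}\tilde B^{-1}C_{2*}^{1/2}$ have eigenvalues in $[1/(2\kappa),2\kappa]$, and

$$
\|P-C_{1*}\|+\|Q-C_{2*}\|\lesssim\rho/\sqrt c. \tag{18}
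$$

*Conditions (C1)–(C3).* Take $\delta$ from Proposition 2.2, with $2\kappa$ in place of $\kappa$. The two fixed-point equations are (C3). Condition (C2) follows from (17) and (18). Condition (C1) follows from Lemma B.1, (15), and (18).

*Condition (C4).* The $k$th diagonal block of $(Q\otimes P)^{-1}E$ is $C_{1*}^{-1/2}N_kC_{1*}^{1/2}$, where

$$
N_k=(e_k^\top C_{2*}^{-1/2}\otimes I)\{(\tilde B\otimes\tilde A)\tilde S-I\}(C_{2*}^{1/2}e_k\otimes I).
$$

By (17) and (18), $\|N_k\|\lesssim\rho$. By (C3), $\operatorname{tr}N_k=0$.

Replace every $\tilde U_i$ by $O\tilde U_i$, where $O$ is independent of the data and uniform on $SO(r)$. This preserves the distribution of the data, the event $\mathcal E$, and $\tilde B$. It changes $\tilde A$ to $O\tilde AO^\top$ and $N_k$ to $ON_kO^\top$. It thus suffices to bound $\eta$ as a function of $O$, for fixed data in $\mathcal E$.

If $r\ge3$, then $\mathbb E(ON_kO^\top)=r^{-1}\operatorname{tr}(N_k)I=0$. Each of the $rc$ entries defining $\eta$ has mean zero and Lipschitz constant $\lesssim\rho$, so its second moment is $\lesssim\rho^2/r$. Hence $\mathbb E\eta\lesssim\rho\sqrt c$. Since $\eta$ itself has Lipschitz constant $\lesssim\rho\sqrt c$,

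$$
\eta\lesssim\rho\sqrt{uc} \tag{19}
$$

except with probability $e^{-2ur}$. If $r=2$, (19) follows directly from $\|N_k\|\lesssim\rho$. Since $\rho\sqrt u$ is small, (C4) holds.

The total failure probability is at most $3e^{-2ur}\le e^{-ur}$. Proposition 2.2 gives (i) and (ii).

*Part (iii).* Let $(\mathbf 1+h,A,B)\in\mathcal R$ represent $\hat\theta$, and put $N=(B\otimes A)\Omega$. The eigenvalues of $N$ are real and $\asymp1$. By (4) and (18), $\|N-I\|_F^2\lesssim\eta^2+r\rho^2$. Since $D_*(n\hat\Sigma/m)^{-1}D_*=T(B\otimes A)T$,

$$
\begin{aligned}
\mathcal L(n\hat\Sigma/m)={}&(\operatorname{tr}N-\log|N|-q)+2\operatorname{tr}\{H(N-I)\}\\
&+\operatorname{tr}\{H(B\otimes A)H\Omega\}+2\sum_{j,k}\{h_{jk}-\log(1+h_{jk})\}.
\end{aligned}
$$

The first three terms are $\lesssim\|N-I\|_F^2+\|h\|^2$. For the last, use $x-\log(1+x)\le x^2/(1+x)$. By (4) and (19), the total is $\lesssim\eta^2+r\rho^2\lesssim u^2r^2/m$.

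By (4) and (18), the same bound holds for $c\|A^{-1}-C_{1*}\|_F^2+r\|B^{-1}-C_{2*}\|_F^2$. Finally, $\hat C_1$ and $\hat C_2$ are $A^{-1}$ and $B^{-1}$ rescaled to unit diagonal. On matrices with eigenvalues $\asymp1$, that operation has Lipschitz constant $\lesssim1$ in Frobenius norm. ∎

## Appendix C Counterexamples

*Proof of Proposition 2.3.* Assume $r\ge8$, transposing the responses if necessary. Let $J=(\mathbf 1\mathbf 1^\top-I_4)/3$, $c_1=\lfloor c/2\rfloor$, and $c_2=c-c_1$. Define

$$
(a_k,b_k)=\begin{cases}(-1,\ c_2/c_1),&k\le c_1,\\(c_1/c_2,\ -1),&k>c_1.\end{cases}
$$

Each of the sequences $(a_k)$ and $(b_k)$ has sum zero and sum of squares at most $2c$. Let

$$
S_k=\operatorname{blockdiag}(I_4+a_kJ,\ I_4+b_kJ,\ I_{r-8}),\qquad S=\operatorname{blockdiag}(S_1,\dots,S_c).
$$

Each $S_k$ is positive semidefinite, has unit diagonal, and has a nonzero null vector with nonnegative entries. Also, $\sum_kS_k=cI$.

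Use the representatives for which $A$ and $B$ have unit diagonals. The point $(\mathbf 1,I,I)$ is stationary. For $X_1$ and $X_2$ with zero diagonals, the second derivative (13) becomes

$$
4\|z\|^2+c\|X_1\|_F^2+r\|X_2\|_F^2+4\sum_kz_k^\top(X_1\circ S_k)\mathbf 1,
$$

where $z_k$ is column $k$ of $z$. The rows of $J$ have squared norm $1/3$, so Cauchy–Schwarz gives

$$
\sum_k\|(X_1\circ S_k)\mathbf 1\|^2\le\frac{2c}{3}\|X_1\|_F^2.
$$

The cross term is therefore at most $\sqrt{2/3}\,(4\|z\|^2+c\|X_1\|_F^2)$ in absolute value, and the Hessian is positive definite. By the implicit function theorem, a nondegenerate local minimum persists, and varies continuously, under small changes of $S$.

Conjugate each $S_k$ by a small rotation so that it has a strictly positive null vector $t_k$. Let $t$ have these columns. Then the quadratic term of $f(t,I+\lambda\mathbf 1\mathbf 1^\top,I)$ does not depend on $\lambda$, so $f\to-\infty$ as $\lambda\to\infty$.

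For this perturbed $S$, some fixed point thus has a smaller value than the local minimum. The same holds for all nearby $S$, including a nonempty open set of positive definite matrices. When $m\ge q$, that set has positive Wishart probability. ∎

*Proof of Proposition 2.4.* For fixed $k$, the vectors $(U_{1jk},\dots,U_{mjk})$, $j=1,\dots,r$, are independent standard normal vectors in $\mathbb R^m$. By Wendel (1962), the probability that they lie in a half-space through the origin is

$$
2^{-(r-1)}\sum_{i=0}^{m-1}\binom{r-1}{i}.
$$

By Hoeffding's inequality, this is at most $e^{-(r-1)/8}$. Otherwise the origin is interior to their convex hull, so a combination with strictly positive weights $t_{1k},\dots,t_{rk}$ vanishes.

If such weights exist for every $k$, then $\mathbf 1^\top(t\circ U_i)=0$ for every $i$. Hence $f(t,I+\lambda\mathbf 1\mathbf 1^\top,I)\to-\infty$ as $\lambda\to\infty$. ∎

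*Proof of Proposition 2.5.* The argument shows that a limit of the model contains a regression with $(r-1)(c-1)$ unrestricted coefficients.

Let $\Pi_1=I_r-\mathbf 1\mathbf 1^\top/r$, $\Pi_2=I_c-\mathbf 1\mathbf 1^\top/c$, $\Pi=\Pi_2\otimes\Pi_1$, and $w=\mathbf 1/\sqrt q$. For $\varepsilon>0$ and $h$ in the range of $\Pi$, define

$$
\Lambda=\{\Pi_2+\varepsilon(I-\Pi_2)\}\otimes\{\Pi_1+\varepsilon(I-\Pi_1)\},\qquad D_h=\exp(\varepsilon^2\sqrt q\,H).
$$

The matrix $\Sigma_*=D_h\Lambda^2D_h$ has separable correlation. As $\varepsilon\to0$, we have $\varepsilon^2\Lambda^{-1}\to ww^\top$ and $\Lambda\to\Pi$, so $\Lambda^{-1}D_h\Lambda\to I+wh^\top$. The joint law of $\xi_i=\Lambda^{-1}\operatorname{vec}(Y_i)$, $i\le n$, therefore converges in total variation to that of a centered normal sample with covariance matrix

$$
\Omega_h=(I+wh^\top)(I+hw^\top).
$$

Let $\tilde\Omega=\Lambda^{-1}\tilde\Sigma\Lambda^{-1}$. A loss of at most $L$ confines the eigenvalues of $\tilde\Sigma^{-1}\Sigma_*$ to a compact subset of $(0,\infty)$. Hence there is $b=b(L)$ such that, for each $h$ and all sufficiently small $\varepsilon$, the event $\mathcal L(\tilde\Sigma)\le L$ implies

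$$
\tilde\Omega/b\preceq\Omega_h\preceq b\tilde\Omega. \tag{20}
$$

If $h$ and $h'$ both satisfy (20), then $\Omega_{h'}\preceq b^2\Omega_h$. Evaluating both quadratic forms at $w-h$ gives $1+\|h-h'\|^2\le b^2$. So the set of $h$ satisfying (20) has diameter at most $b$.

Give $h$ the prior $\mathcal N(0,\tau^2\Pi)$. In the limiting model, the likelihood is proportional to

$$
\exp\Big\{-\frac12\sum_i\|\xi_i-w\,h^\top\xi_i\|^2\Big\}.
$$

Because $n<\operatorname{rank}(\Pi)$, some unit vector in the range of $\Pi$ is orthogonal to all the $\xi_i$. The component of $h$ in that direction has posterior distribution $\mathcal N(0,\tau^2)$. Thus (20) has probability at most $b/\tau$ in the limiting model, for every estimator.

Total variation convergence and dominated convergence now show that the prior average of $\Pr\{\mathcal L(\tilde\Sigma)\le L\}$ has limit superior at most $b/\tau$ as $\varepsilon\to0$. Letting $\tau\to\infty$ completes the proof. ∎
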